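# RANK SELECTION BY THE SMOOTHING VARIABLE IN $l_2$-$l_p$ MATRIX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit of a majorization method for the $l_2$-$l_p$ problem ($0<p<1$) on $m\times n$ matrices, $m\le n$, when the smoothing parameter $\epsilon$ is one of the variables. Two normalizations that are irrelevant in classical smoothing govern the answer: the coefficient $\kappa$ of an additive term $-\kappa\epsilon^p$, and the unit $\sqrt\gamma$ in which $\epsilon$ is measured. Every run converges, either to a smooth critical point or, with $\epsilon\to0$, to a rank-deficient matrix. In the second case, for all data and almost every starting point, the number $k$ of zero singular values satisfies $\kappa<k\le\kappa+1/\gamma$. Every $k\le m$ strictly inside this window occurs. For $\gamma=1$, the additive term therefore prescribes the rank exactly. In the method of Lu, Zhang and Wu, almost surely at most one singular value vanishes. With fewer than $m(m+1)/2$ measurements its limit is almost never stationary, contrary to their convergence theorem. As an application, a suitable $\kappa$ gives local linear convergence for exact matrix completion without rank truncation.

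**Key Words.** Low rank problem, $l_2$-$l_p$ minimization, smoothing variable, majorization method, center-stable manifold.

## 1. Introduction

A low rank matrix is often recovered from linear measurements by minimizing a surrogate for the rank. The convex surrogate is the nuclear norm [1]. A closer one gives the $l_2$-$l_p$ model

$$(\mathbf P)\qquad \text{minimize}\quad F(X):=\tfrac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\|X\|_p^p,\qquad X\in\mathcal M_{m\times n},$$

where $m\le n$, $\mathcal A:\mathcal M_{m\times n}\to\mathbb R^q$ is linear, $\tau>0$, $0<p<1$ and $\|X\|_p^p=\sum_i\sigma_i(X)^p$. Differentiation along rays shows that every local minimizer satisfies

$$\langle\mathcal A(X),\mathcal A(X)-b\rangle+\tau\|X\|_p^p=0.\tag{1.1}$$

Since $F$ is not Lipschitz, one commonly replaces $\|X\|_p^p$ by $\operatorname{tr}(XX^T+\epsilon^2I)^{p/2}$ and lets $\epsilon$ decrease. Smoothing parameters are usually controlled from outside the minimization. Mohan and Fazel [2] and Wang and Chen [3] prescribe a schedule, Chen [4] uses a test on the gradient, and the reweighted least squares methods in [5, 6, 7, 8] compute $\epsilon$ from the trailing singular values.

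Lu, Zhang and Wu [9] proposed instead to descend in $(\epsilon,X)$ jointly. A smoothing variable also appears in smoothing Newton methods [10]. In formula (3.3) of [9], a multiple of $|\epsilon|^p$ is subtracted from the smoothing function. Such a term does nothing when $\epsilon$ is a parameter, but it exerts a force when $\epsilon$ is a variable. The unit of $\epsilon$ also begins to matter. This leads us to the family

$$\Phi(\epsilon,X):=\tfrac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\Big[\operatorname{tr}(XX^T+\epsilon^2I)^{p/2}-\kappa|\epsilon|^p\Big],\tag{1.2}$$

with descent in the variables $(\epsilon/\sqrt\gamma,X)$. The method of [9] is the case $\kappa=0$, $\gamma=1$. We ask: *which rank does the joint descent produce, and how does it depend on $\kappa$ and $\gamma$?*

Let $\gamma\le1$, and let $\kappa$ be zero or not an integer. We show that a run which does not end at a smooth critical point of $\Phi$ *collapses*: its step sizes are summable, $\epsilon$ tends to zero, and $X$ tends to a rank-deficient matrix $X^*$. For almost every starting point, a collapse obeys

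$$\kappa<m-\operatorname{rank}X^*\le\kappa+\frac1\gamma.\tag{1.3}$$

This window does not involve $\mathcal A$, $b$, $\tau$ or $p$. Moreover, a nonzero $X^*$ almost never satisfies (1.1).

The closest earlier results known to us are of two kinds. The first are examples of premature convergence. Krämer [11, Example 3.11] gives one for reweighted least squares with a rapidly decreasing parameter, and Levin, Kileel and Boumal [12] give one for descent on matrices of bounded rank. Our result holds on every instance and identifies the rank of the limit. The second are theorems on almost sure avoidance of saddle points. Lee et al. [13] treat smooth objectives, and Hou, Li and Zhang [14] treat certain rank-deficient points by rescaling a gradient flow. In our setting the gradient is unbounded and typical limits are not critical points, so those theorems do not apply.

We borrow the stable manifold argument of [13] and apply it after a blow-up, as McGehee [15] did for collisions in celestial mechanics. The term $\kappa|\epsilon|^p$ resembles Huber's concomitant scale [16].

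Section 2 introduces the method and its basic inequalities. Section 3 proves convergence, and Section 4 proves (1.3) and its converse. Matrix completion is treated in Section 5, and Section 6 lists what remains open.

## 2. The Majorization Method with a Smoothing Variable

### 2.1 Properties of the smoothing function

Singular values are arranged in non-increasing order. The *corank* of $X\in\mathcal M_{m\times n}$ is $m-\operatorname{rank}X$. "Null" and "almost every" refer to Lebesgue measure, taken in charts on a manifold. The letters $a$ and $C$ denote positive constants that do not depend on the iteration index and may change from line to line. Throughout the paper we fix

$$0<\gamma\le1,\qquad c\ge2,\qquad 0\le\kappa<m,\qquad \kappa\notin\{1,2,\dots\},$$

and set $d:=\lfloor\kappa\rfloor+1$ and $a_0:=(1-\kappa/d)\gamma^{p/2}$.

We need the smoothing function on blocks of several sizes. For $d\le k\le m$, equip $\mathbb R\times\mathcal M_{k\times(n-m+k)}$ with the Euclidean norm

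$$|\xi|^2:=\epsilon^2/\gamma+\|Z\|_F^2,\qquad \xi=(\epsilon,Z).$$

Inner products, gradients and Hessians refer to this norm. Define

$$\begin{aligned}
W(\xi)&:=(ZZ^T+\epsilon^2I_k)^{p/2-1},& H_k(\xi)&:=\tfrac1p\big[\operatorname{tr}(ZZ^T+\epsilon^2I_k)^{p/2}-\kappa|\epsilon|^p\big],\\
g(\xi)&:=\operatorname{tr}W(\xi)-\kappa|\epsilon|^{p-2},& L_k(\xi)&:=\operatorname{tr}W(\xi)+\tfrac{2\kappa}p|\epsilon|^{p-2}.
\end{aligned}$$

Terms containing $\kappa$ are omitted when $\kappa=0$. These functions are real analytic on the open cone

$$\mathcal D_k:=\begin{cases}\{\epsilon>0\}&\text{if }\kappa>0,\\ \{ZZ^T+\epsilon^2I_k\succ0\}&\text{if }\kappa=0,\end{cases}$$

and $L_k$ tends to infinity at its boundary. The functions $H_k$ and $L_k$ are positively homogeneous of degrees $p$ and $p-2$, and

$$\nabla H_k(\xi)=\big(\gamma g(\xi)\epsilon,\ W(\xi)Z\big).$$

**Lemma 2.1** *For $\xi\in\mathcal D_k$ and any $\zeta$, the following hold.*

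(1) $a_0|\xi|^p\le pH_k(\xi)=\langle\nabla H_k(\xi),\xi\rangle\le m|\xi|^p$.

(2) $H_k(\xi+\zeta)\le H_k(\xi)+\langle\nabla H_k(\xi),\zeta\rangle+\frac12L_k(\xi)|\zeta|^2$. *In particular,* $\nabla^2H_k(\xi)\preceq L_k(\xi)I$.

(3) $|\nabla H_k(\xi)|^2\le pH_k(\xi)L_k(\xi)$.

**Proof.** Let $s_i$ be the singular values of $Z$, and let $w_i=(s_i^2+\epsilon^2)^{p/2-1}$.

(1) The equality is Euler's identity. The sum $\sum_i(s_i^2+\epsilon^2)^{p/2}$ lies between $\gamma^{p/2}|\xi|^p$ and $k|\xi|^p$. The term $\kappa|\epsilon|^p$ is at most $\kappa/k\le\kappa/d$ times this sum.

(2) Let $\zeta=(\delta,D)$. The function $M\mapsto\operatorname{tr}M^{p/2}$ is concave on the positive semidefinite cone. Hence the trace term of $H_k$ increases by at most

$$\langle WZ,D\rangle+\epsilon\delta\operatorname{tr}W+\tfrac12\langle WD,D\rangle+\tfrac12\delta^2\operatorname{tr}W.$$

The weighted arithmetic-geometric mean inequality gives $(2-p)t\le|t|^p+(1-p)t^2$ for real $t$. If $\kappa>0$, taking $t=1+\delta/\epsilon$ yields

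$$-|\epsilon+\delta|^p\le-\epsilon^p-p\epsilon^{p-1}\delta+(1-p)\epsilon^{p-2}\delta^2.$$

Multiply this by $\kappa/p$, add the two bounds, and use $\delta^2+\|D\|_F^2\le|\zeta|^2$.

(3) Put $S=\sum_iw_is_i^2$. Then $pH_k=S+g\epsilon^2$ and $|\nabla H_k|^2\le S\operatorname{tr}W+g^2\epsilon^2$. If $g\ge0$, the claim follows from $g\le\operatorname{tr}W\le L_k$.

If $g<0$, then $\kappa>0$ and $\epsilon>0$. Bernoulli's inequality gives

$$\epsilon^{p-2}=w_i(1+s_i^2/\epsilon^2)^{1-p/2}\le w_i+(1-p/2)w_is_i^2/\epsilon^2.$$

Summing over $i$ and using $\kappa<k$, we get $|g|\epsilon^2\le(1-p/2)S$, and hence $S\le2H_k$. Therefore

$$|\nabla H_k|^2\le(\operatorname{tr}W+|g|)S=\kappa\epsilon^{p-2}S\le pH_kL_k.\qquad\square$$

### 2.2 The iteration

Write $z=(\epsilon,X)$ and $F_1(X)=\frac12\|\mathcal A(X)-b\|_2^2$, so that $\Phi=F_1+\tau H_m$.

**The joint majorization method**

**Step 0.** Choose $z_0\in\mathcal U:=(0,\infty)\times\mathcal M_{m\times n}$ and set $j:=0$.

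**Step 1.** Put $h_j:=1/(cL_m(z_j))$, and let $z_{j+1}$ minimize

$$F_1(X)+\tau\Big[H_m(z_j)+\langle\nabla H_m(z_j),z-z_j\rangle+\frac1{2h_j}|z-z_j|^2\Big].$$

**Step 2.** Increase $j$ by one and return to Step 1.

The optimality conditions of the subproblem are

$$\epsilon_{j+1}=\big(1-\gamma h_jg(z_j)\big)\epsilon_j,\qquad X_{j+1}=\big(I-h_jW(z_j)\big)X_j-\frac{h_j}\tau\nabla F_1(X_{j+1}).\tag{2.1}$$

For $\kappa=0$, $\gamma=1$ and $c=10^6$, this is the update of Algorithm MAMC in [9], whose majorization parameter is $\rho=1/h_j$.

Since $|g|\le L_m$, we have $\epsilon_{j+1}\ge\epsilon_j/2$. With $\mathcal Q(\epsilon,X):=(0,\mathcal A^*\mathcal A(X))$, the iteration is therefore given by the analytic self-map of $\mathcal U$

$$T(z)=z-\big(\mathcal Q+\tau cL_m(z)I\big)^{-1}\nabla\Phi(z).\tag{2.2}$$

The same formula defines $T$ on $\mathcal D_m$.

The objective of the subproblem majorizes $\Phi$ by Lemma 2.1(2), and it is $(\tau/h_j)$-strongly convex. Hence

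$$\Phi(z_j)-\Phi(z_{j+1})\ge\frac\tau{2h_j}|z_{j+1}-z_j|^2.\tag{2.3}$$

By Lemma 2.1(1), the iterates are bounded. The Cauchy–Schwarz inequality gives

$$\sum_{i\ge j}|z_{i+1}-z_i|\le\Big(\frac{2\Phi(z_0)}\tau\sum_{i\ge j}h_i\Big)^{1/2}.\tag{2.4}$$

We measure the distance to a collapse of $k$ singular values by

$$R_k(z):=\Big(\epsilon^2/\gamma+\sum_{i>m-k}\sigma_i(X)^2\Big)^{1/2}.$$

The next lemma shows that, for $\kappa>0$, the variable $\epsilon$ cannot vanish ahead of the last $d$ singular values.

**Lemma 2.2** *Let $\kappa>0$. There are $\beta,a_1>0$, depending only on $m,p,\kappa,\gamma,c$, such that $\epsilon_j\le\beta R_d(z_j)$ implies $\epsilon_{j+1}\ge(1+a_1)\epsilon_j$.*

**Proof.** Drop the index $j$ and take $\beta^2\le\gamma/2$. Then

$$d\,\sigma_{m-d+1}^2\ge R_d^2-\epsilon^2/\gamma\ge R_d^2/2\ge\epsilon^2/(2\beta^2).$$

It follows that $\epsilon^{2-p}\operatorname{tr}W\le d-1+m(2d\beta^2)^{1-p/2}$. Since $\kappa$ is not an integer, $d-1<\kappa$. For small $\beta$ we thus have $-\epsilon^{2-p}g\ge(\kappa-d+1)/2$. Now use (2.1) and $\epsilon^{2-p}L_m\le m+2\kappa/p$. $\square$

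## 3. Collapse Analysis

We use the following standard consequence of the Łojasiewicz inequality (compare [17]). Its proof is recalled in Appendix A.

**Lemma 3.1** *Let $f$ be analytic on an open set, and let $\{x_j\}$ lie in a compact subset. Suppose there are $e_j\ge0$ such that, for all large $j$,*

$$f(x_j)-f(x_{j+1})\ge ae_j^2,\qquad |\nabla f(x_j)|+|x_{j+1}-x_j|\le Ce_j.$$

*Then $\{x_j\}$ converges to a critical point of $f$.*

Let $M>0$ bound $\|\nabla F_1\|_F/\tau$ on the level set $\{\Phi\le\Phi(z_0)\}$, and put $\delta_0:=(a_0/(4M))^{1/(1-p)}$. Once $R_k$ falls below $\delta_0$, the remaining step sizes have a finite sum.

**Lemma 3.2** *If $d\le k\le m$ and $R:=R_k(z_j)\le\delta_0$, then*

$$R_k(z_{j+1})\le R-\frac{a_0}4h_jR^{p-1},\qquad \sum_{i\ge j}h_i\le\frac4{a_0}R^{2-p}.\tag{3.1}$$

**Proof.** Let $\xi_j\in\mathcal D_k$ consist of $\epsilon_j$ and the rectangular diagonal matrix of the $k$ smallest singular values of $X_j$. Then $|\xi_j|=R$. Put $\tilde\xi=(\tilde\epsilon,\tilde Z):=\xi_j-h_j\nabla H_k(\xi_j)$ and $w_i=(\sigma_i(X_j)^2+\epsilon_j^2)^{p/2-1}$.

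The singular values of $(I-h_jW(z_j))X_j$ are $(1-h_jw_i)\sigma_i(X_j)$. They come in this order, because both factors are nonnegative and non-increasing in $i$. Recall Mirsky's inequality $\|\sigma(A)-\sigma(B)\|_2\le\|A-B\|_F$ [18]. Together with (2.1), it gives

$$\xi_{j+1}=\Big(\tilde\epsilon-\gamma h_j\epsilon_j\sum_{i\le m-k}w_i,\ \ \tilde Z+E\Big),\qquad\|E\|_F\le Mh_j.\tag{3.2}$$

The first component lies in $(0,\tilde\epsilon]$, so $|\xi_{j+1}|\le|\tilde\xi|+Mh_j$. Since $h_jL_k(\xi_j)\le h_jL_m(z_j)\le1$, Lemma 2.1 yields

$$|\tilde\xi|^2=R^2-2h_jpH_k(\xi_j)+h_j^2|\nabla H_k(\xi_j)|^2\le R^2-a_0h_jR^p.$$

Thus $|\tilde\xi|\le R-\frac{a_0}2h_jR^{p-1}$. As $M\le\frac{a_0}4R^{p-1}$, the first inequality in (3.1) follows. It implies

$$R_k(z_{j+1})^{2-p}\le R^{1-p}R_k(z_{j+1})\le R^{2-p}-\frac{a_0}4h_j.$$

The hypothesis persists at all later indices, and summation gives the second inequality. $\square$

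**Theorem 3.1** *For every $z_0\in\mathcal U$, the iterates converge to a point $z^*=(\epsilon^*,X^*)$. Exactly one of the following holds.*

(1) *$z^*\in\mathcal D_m$ and $\nabla\Phi(z^*)=0$.*

(2) *(Collapse.) $\epsilon^*=0$, the corank $k$ of $X^*$ is at least $d$, and $\sum_jh_j<\infty$. Moreover, there is $\theta<1$ such that, for large $j$,*

$$L_m(z_j)\le CR_k(z_j)^{p-2},\qquad R_k(z_{j+1})\le\theta R_k(z_j).\tag{3.3}$$

**Proof.** The alternatives exclude each other, since $z^*\notin\mathcal D_m$ in (2).

Suppose first that $R_d(z_j)>\delta_0$ for all $j$. If $\kappa=0$, then $d=1$ and $\sigma_m(X_j)^2+\epsilon_j^2\ge\gamma\delta_0^2$. If $\kappa>0$, then Lemma 2.2 and $\epsilon_{j+1}\ge\epsilon_j/2$ give $\epsilon_j\ge\min\{\epsilon_0,\beta\delta_0/2\}$. In both cases the iterates lie in a compact subset of $\mathcal D_m$, so $h_j$ is bounded above and away from zero. By (2.2) and (2.3), Lemma 3.1 applies to $\Phi$ with $e_j=|z_{j+1}-z_j|$. This gives (1).

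Suppose next that $R_d(z_j)\le\delta_0$ for some $j$. By Lemma 3.2, $R_d(z_j)$ decreases from then on and $\sum_jh_j<\infty$. By (2.4), the iterates converge. We claim that

$$L_m(z_j)\le CR_d(z_j)^{p-2}.\tag{3.4}$$

For $\kappa=0$, this follows from $\sigma_m^2+\epsilon^2\ge\gamma R_1^2$. For $\kappa>0$, the ratio $\epsilon_j/R_d(z_j)$ increases whenever it is at most $\beta$, and otherwise loses at most a factor of two. It is therefore bounded away from zero, which proves (3.4).

Since $h_j\to0$, (3.4) forces $R_d(z_j)\to0$. Hence $\epsilon^*=0$ and $k\ge d$.

It remains to compare $R_j:=R_k(z_j)$ with $R_d(z_j)$. We have $R_j\to0$, and the weights $w_i$ with $i\le m-k$ stay bounded. By (3.2) and Lemma 2.1(1), for large $j$,

$$R_{j+1}\ge\frac{\langle\tilde\xi,\xi_j\rangle}{R_j}-Ch_j\ge R_j-2mh_jR_j^{p-1}.$$

Convexity of $t\mapsto t^{2-p}$ gives $R_{j+1}^{2-p}\ge R_j^{2-p}-4mh_j$. We sum this inequality and apply Lemma 3.2 with $d$ in place of $k$:

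$$R_j^{2-p}\le4m\sum_{i\ge j}h_i\le\frac{16m}{a_0}R_d(z_j)^{2-p}.$$

With (3.4), this proves the first part of (3.3). Thus $h_j\ge aR_j^{2-p}$, and (3.1) gives the second part. $\square$

By (2.4), (3.1) and (3.3), a collapse takes place at a linear rate. A stopping test based on successive iterates will therefore report convergence.

## 4. The Rank of the Limit

### 4.1 The rescaled iteration

Fix $k$ with $d\le k\le m$, and put $r=m-k$. Let $\mathcal R_r$ be the manifold of matrices of rank $r$, and let $y\mapsto Y(y)$, $y\in\mathcal Y$, be an analytic local parametrization of it. If $r=0$, the variable $y$ is absent. Choose analytic matrix functions $P(y)$ and $Q(y)$ whose columns are orthonormal bases of $\ker Y^T$ and $\ker Y$.

The matrices $PZQ^T$ form the normal space of $\mathcal R_r$ at $Y$. Hence, after shrinking $\mathcal Y$,

$$X=\Psi(y,Z):=Y(y)+P(y)ZQ(y)^T$$

defines analytic coordinates for small $Z$. Countably many such charts cover $\mathcal R_r$. The singular values of $Z$ are the $k$ smallest singular values of $X$.

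Put $\xi=(\epsilon,Z)$. Since $XX^T=YY^T+PZZ^TP^T$ and the two summands have orthogonal ranges,

$$W(z)X=B_1+P\,W(\xi)Z\,Q^T,\qquad\operatorname{tr}W(z)=B_2+\operatorname{tr}W(\xi).\tag{4.1}$$

Here $B_1=\tilde WY$ and $B_2=\operatorname{tr}(\tilde W(I-PP^T))$, with $\tilde W=(YY^T+PP^T+\epsilon^2I)^{p/2-1}$. Both are analytic in $(\epsilon,y)$, including at $\epsilon=0$.

We separate the direction of $\xi$ from its size:

$$\omega:=\xi/|\xi|\in\mathcal S_k:=\{\omega\in\mathcal D_k:|\omega|=1\},\qquad\eta:=|\xi|^{(1-p)/2}.$$

On $\mathcal S_k$, define

$$\Gamma(\omega):=\omega-\frac{\nabla H_k(\omega)}{cL_k(\omega)},\qquad G(\omega):=\frac{\Gamma(\omega)}{|\Gamma(\omega)|}.$$

Parts (1) and (3) of Lemma 2.1 give $pH_k\le L_k$ on $\mathcal S_k$, and then $\frac12\le|\Gamma(\omega)|<1$. The map $G$ sends $\mathcal S_k$ into itself, because $\Gamma$ multiplies $\epsilon$ by a positive number and $Z$ by an invertible matrix.

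**Lemma 4.1** *In the coordinates $(y,\omega,\eta)$, the map $T$ extends to a $C^2$ map on a neighborhood of $\mathcal Y\times\mathcal S_k\times\{0\}$. The extension has the form*

$$\hat T(y,\omega,\eta)=\Big(y+\eta^2E_1,\ \ G(\omega)+\eta^2E_2,\ \ \eta\big(|\Gamma(\omega)|^{(1-p)/2}+\eta^2E_3\big)\Big),\tag{4.2}$$

*where $E_1,E_2,E_3$ are $C^2$ functions of $(y,\omega,\eta)$.*

**Proof.** See Appendix B. $\square$

The data $\mathcal A,b,\tau$ enter (4.2) only through the error terms. This is why they are absent from (1.3).

Call $\omega\in\mathcal S_k$ a *critical direction* if $\nabla H_k(\omega)=\mu\omega$, where necessarily $\mu=pH_k(\omega)>0$. Then $(y,\omega,0)$ is a fixed point of $\hat T$ for every $y$. Put $h=1/(cL_k(\omega))$ and $\lambda=1-h\mu\in[\frac12,1)$. At this fixed point,

$$D\hat T=I\oplus DG(\omega)\oplus\lambda^{(1-p)/2},\qquad DG(\omega)=\lambda^{-1}\big(I-h\nabla^2H_k(\omega)\big)\big|_{\omega^\perp},\tag{4.3}$$

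where the bar denotes compression to $\omega^\perp$. The derivative of $L_k$ does not appear, because it contributes only a multiple of $\omega$.

By Lemma 2.1(2), $DG(\omega)$ is symmetric positive definite. So $\hat T$ is a local diffeomorphism at the fixed point. Call $\omega$ *unstable* if $DG(\omega)$ has an eigenvalue larger than one. Equivalently,

$$\langle\zeta,\nabla^2H_k(\omega)\zeta\rangle<\mu\quad\text{for some unit vector }\zeta\perp\omega.\tag{4.4}$$

**Lemma 4.2** *If a run collapses to a matrix $Y(y^*)$ of corank $k$, then $(y_j,\omega_j,\eta_j)\to(y^*,\omega^*,0)$ for some critical direction $\omega^*$.*

**Proof.** Only the convergence of $\omega_j$ needs proof. For large $j$, (3.3) gives $L_k(\omega_j)\le C$ and $\eta_{j+1}^2\le\theta^{1-p}\eta_j^2$. In particular, $\omega_j$ stays in a compact subset of $\mathcal S_k$.

Let $N(\omega):=\nabla H_k(\omega)-pH_k(\omega)\omega$, which is orthogonal to $\omega$. Then $G(\omega)$ is the normalization of $\omega-tN(\omega)$, where

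$$t=\frac1{cL_k(\omega)-pH_k(\omega)}\in\Big[\frac1{cL_k(\omega)},\frac1{L_k(\omega)}\Big].$$

Since $|\omega-tN|\ge1$, we have $|G(\omega)-\omega|\le t|N|$. Homogeneity and Lemma 2.1(2) also give

$$H_k(G(\omega))\le H_k(\omega-tN)\le H_k(\omega)-\tfrac t2|N|^2.$$

By (4.2) and compactness, it follows that

$$H_k(\omega_{j+1})\le H_k(\omega_j)-a|N(\omega_j)|^2+C\eta_j^2,\qquad|\omega_{j+1}-\omega_j|\le C\big(|N(\omega_j)|+\eta_j^2\big).$$

Consider $f(\omega,\eta)=H_k(\omega)/|\omega|^p+K\eta^2$ on $\mathcal D_k\times\mathbb R$. Its gradient at $|\omega|=1$ is $(N(\omega),2K\eta)$. For large $K$, the decrease of $K\eta_j^2$ absorbs the error $C\eta_j^2$. Lemma 3.1 then applies with $e_j=|N(\omega_j)|+\eta_j$. Hence $\omega_j\to\omega^*$ and $N(\omega^*)=0$. $\square$

**Lemma 4.3** *If $k>\kappa+1/\gamma$, then every critical direction is unstable.*

**Proof.** Let $\omega=(\epsilon,Z)$ be critical. The equation $W(\omega)Z=\mu Z$ shows that all nonzero singular values of $Z$ equal one number $s$, with $(s^2+\epsilon^2)^{p/2-1}=\mu$.

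Suppose that $\operatorname{rank}Z\ge2$. Take two orthonormal singular pairs $(u_1,v_1)$ and $(u_2,v_2)$ belonging to $s$, and set $\zeta=(0,(u_1v_1^T-u_2v_2^T)/\sqrt2)$. Then $\zeta\perp\omega$ and

$$\langle\zeta,\nabla^2H_k(\omega)\zeta\rangle=\frac{d}{ds}\big[s(s^2+\epsilon^2)^{p/2-1}\big]=\mu-(2-p)s^2(s^2+\epsilon^2)^{p/2-2}<\mu.$$

Suppose now that $\operatorname{rank}Z\le1$. Since $k>1/\gamma\ge1$, the matrix $ZZ^T$ is singular, so $\epsilon\ne0$. The scalar component of $\nabla H_k(\omega)=\mu\omega$ then reads $\mu=\gamma g(\omega)$.

If $\operatorname{rank}Z=1$, we use $|\epsilon|^{p-2}>\mu$ and $k-1-\kappa>0$ to obtain the contradiction

$$\mu=\gamma\big(\mu+(k-1-\kappa)|\epsilon|^{p-2}\big)>\gamma(k-\kappa)\mu>\mu.$$

Thus $Z=0$. In this case

$$\mu=\gamma(k-\kappa)|\epsilon|^{p-2},\qquad\nabla^2H_k(\omega)\big|_{\omega^\perp}=|\epsilon|^{p-2}I,\tag{4.5}$$

and (4.4) holds because $\gamma(k-\kappa)>1$. $\square$

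Note that $\omega^\circ:=(\sqrt\gamma,0)$ is a critical direction satisfying (4.5) for every $k\ge d$.

### 4.2 The rank selection theorem

We use the center-stable manifold theorem [19, Theorem III.7] in the following form.

**Lemma 4.4** *Let $x^*$ be a fixed point of a $C^1$ local diffeomorphism whose derivative at $x^*$ has an eigenvalue of modulus larger than one. Then $x^*$ has a neighborhood $B$ such that the points whose forward orbits stay in $B$ lie in a $C^1$ submanifold of positive codimension.*

**Lemma 4.5** *The preimage under $T$ of a null subset of $\mathcal U$ is null.*

**Proof.** Apply (4.3) with $k=m$ and $\omega=\omega^\circ$. It shows that $\det DT$ is nonzero at some points of $\mathcal U$. This determinant is analytic and $\mathcal U$ is connected, so its zero set is null. The complement is covered by countably many open sets on which $T$ is a diffeomorphism. $\square$

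**Theorem 4.1** *For all $\mathcal A$, $b$, $\tau>0$ and $p\in(0,1)$, the following hold.*

(1) *For almost every $z_0\in\mathcal U$, if the run collapses, then the corank $k$ of its limit satisfies $\kappa<k\le\kappa+1/\gamma$.*

(2) *Let $1\le r<m$, and let $\mathcal N$ be a null subset of $\mathcal R_r$. The starting points whose runs collapse to a matrix in $\mathcal N$ form a null set.*

(3) *Let $k\le m$. Assume that $\kappa<k<\kappa+1/\gamma$, or that $(\kappa,\gamma,k)=(0,1,1)$. Then for every nonempty open $\mathcal V\subset\mathcal R_{m-k}$, there is a nonempty open set of starting points whose runs collapse to matrices in $\mathcal V$.*

**Proof.** For a neighborhood $B$ of a fixed point of $\hat T$, let $B^\infty$ be the set of points whose forward orbits stay in $B$.

(1) Fix a corank and a chart. Around each fixed point $(y,\omega,0)$ with $\omega$ unstable, Lemma 4.4 gives an open set $B$ for which $B^\infty$ is null. Countably many of these sets cover all such fixed points.

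A run converging to one of these fixed points has an iterate in one of the sets $B^\infty$. The change of coordinates is a diffeomorphism for $\eta>0$. By Lemma 4.5, the starting points of such runs form a null set.

Taking the union over coranks and charts, we conclude that for almost every $z_0$, the direction $\omega^*$ in Lemma 4.2 is not unstable. Lemma 4.3 then gives $k\le\kappa+1/\gamma$. The inequality $k>\kappa$ is part of Theorem 3.1.

(2) We may assume that $\mathcal N$ is Borel and that $m-r\ge d$. By the proof of (1), it suffices to consider fixed points $x^*=(y^*,\omega^*,0)$ whose direction is not unstable. Use orthogonal projection onto $(\omega^*)^\perp$ as a chart for the sphere. Then $\|D\hat T(x^*)\|\le1$ by (4.3).

Choose $\theta\in(\lambda^{(1-p)/2},1)$ and $\Lambda>1$ with $\theta\Lambda<1$. On a ball $B$ of small radius $\varrho$ about $x^*$, the map $\hat T$ is $\Lambda$-Lipschitz and multiplies $|\eta|$ by at most $\theta$. The function $A:=\eta^2E_1$ satisfies $\|DA\|\le C|\eta|$ on $B$, with $C$ independent of small $\varrho$.

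For $x=(y,\omega,\eta)\in B^\infty$, the first coordinate of the orbit converges to

$$y_\infty(x)=y+\sum_{j\ge0}A(\hat T^jx).$$

If also $x'\in B^\infty$, then the segment from $\hat T^jx$ to $\hat T^jx'$ lies in $B\cap\{|\eta|\le\varrho\theta^j\}$. Hence, for small $\varrho$,

$$\sum_{j\ge0}|A(\hat T^jx)-A(\hat T^jx')|\le\frac{C\varrho}{1-\theta\Lambda}|x-x'|\le\tfrac12|x-x'|.$$

On each slice of $B^\infty$ with $(\omega,\eta)$ fixed, the map $y\mapsto y_\infty$ therefore has a Lipschitz inverse. The Borel set $\{x\in B^\infty:Y(y_\infty(x))\in\mathcal N\}$ thus meets every slice in a null set. By Fubini's theorem it is null. A countable cover and Lemma 4.5 finish the proof as in (1).

(3) Choose $Y(\bar y)\in\mathcal V$. If $\gamma(k-\kappa)<1$, then (4.3) and (4.5) give $\|DG(\omega^\circ)\|<1$. If $(\kappa,\gamma,k)=(0,1,1)$, then $H_1(\xi)=|\xi|^p/p$ and $G$ is the identity. In both cases, $|G(\omega)-\omega^\circ|\le|\omega-\omega^\circ|$ near $\omega^\circ$.

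As long as an orbit remains in a small neighborhood of $(\bar y,\omega^\circ,0)$, (4.2) gives $|\eta_j|\le\theta^j|\eta_0|$ for some $\theta<1$, and

$$|y_{j+1}-\bar y|+|\omega_{j+1}-\omega^\circ|\le|y_0-\bar y|+|\omega_0-\omega^\circ|+\frac{C\eta_0^2}{1-\theta^2}.$$

By induction, an orbit starting close enough to this point never leaves the neighborhood. The starting points with $\eta_0>0$ give the required open subset of $\mathcal U$. $\square$

**Corollary 4.6** *For almost every $z_0$, a run that collapses to a nonzero matrix ends at a point violating (1.1).*

**Proof.** Fix $X\ne0$. At $tX$, the left side of (1.1) is analytic in $t>0$ and positive for small $t$. So every ray contains at most countably many solutions. The solutions therefore form a null subset of each cone $\mathcal R_r$ with $r\ge1$, and Theorem 4.1(2) applies. $\square$

**Corollary 4.7** *Let $0\le r<m$, $\gamma=1$ and $m-r-1<\kappa<m-r$. For almost every $z_0$, a collapse ends at a matrix of rank exactly $r$. Moreover, every run collapses under either of the following conditions:*

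(a) $\tau a_0>\|b\|_2^{2-2p}\|\mathcal A^*b\|_F^p$;

(b) $\mathcal A^*\mathcal A=I$ *and* $\operatorname{rank}\mathcal A^*b\le r$.

**Proof.** The only integer in $(\kappa,\kappa+1]$ is $m-r$, which proves the first claim. For the second, suppose that $z=(\epsilon,X)\in\mathcal U$ is a critical point of $\Phi$. From $\langle\nabla\Phi(z),z\rangle=0$ we get

$$\tau a_0|z|^p\le\langle\mathcal A(X),b-\mathcal A(X)\rangle\le\min\{\|b\|_2^2,\ \|\mathcal A^*b\|_F|z|\}\le\|b\|_2^{2-2p}\|\mathcal A^*b\|_F^p|z|^p.$$

This contradicts (a). Under (b), we have $(I+\tau W(z))X=\mathcal A^*b$, so $\operatorname{rank}X\le r$. Then $\epsilon^{2-p}\operatorname{tr}W(z)\ge m-r>\kappa$, which contradicts $g(z)=0$. Theorem 3.1 now gives the claim. $\square$

## 5. Consequences for the Matrix Completion Problem

Matrix completion is the case in which $\mathcal A$ samples $q$ entries. The results of this section hold for any linear $\mathcal A$.

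### 5.1 The regularized problem

**Theorem 5.1** *Let $\kappa=0$, $\gamma=1$ and $m\ge2$. For almost every $z_0$, we have $\epsilon_j\to0$, and one of the following holds.*

(1) *$X^*$ has rank $m$ and $\nabla F(X^*)=0$.*

(2) *$X^*$ has rank $m-1$ and violates (1.1).*

*If $q<m(m+1)/2$, then (2) holds for almost every $z_0$.*

**Proof.** By (2.1), $\epsilon_{j+1}=(1-1/c)\epsilon_j$. The two alternatives follow from Theorem 3.1, Theorem 4.1(1) and Corollary 4.6.

Let $q<m(m+1)/2$. Suppose that $X^*=U\Sigma V^T$ has rank $m$ and is stationary, where $\Sigma$ is $m\times m$. By counting dimensions, there is a symmetric $S\ne0$ with $\mathcal A(USV^T)=0$. The formula for the derivative of a matrix function [18, Chapter V] gives

$$\frac{d^2}{dt^2}F(X^*+tUSV^T)\Big|_{t=0}=\tau\sum_{i,l}\frac{\sigma_i^{p-1}-\sigma_l^{p-1}}{\sigma_i-\sigma_l}S_{il}^2<0,$$

where the quotient means $(p-1)\sigma_i^{p-2}$ if $\sigma_i=\sigma_l$. Thus $\nabla^2\Phi$ has a negative eigenvalue at $z^*=(0,X^*)\in\mathcal D_m$.

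Put $\mathcal B=\mathcal Q+\tau cL_m(z^*)I\succ0$. By (2.2),

$$DT(z^*)=I-\mathcal B^{-1}\nabla^2\Phi(z^*)=\tau\mathcal B^{-1}\big(cL_m(z^*)I-\nabla^2H_m(z^*)\big).$$

The first expression shows that $DT(z^*)$ has an eigenvalue larger than one. The second shows that it is invertible. Lemmas 4.4 and 4.5, with a countable cover, exclude (1) for almost every $z_0$. $\square$

Theorem 4.1(3) of [9] asserts that accumulation points satisfy (1.1) when the iterates lie in the level set $\{F\le F(X_0)\}$. That hypothesis holds on an open set of starting points. Indeed, let $X_0$ have rank $m$ and be non-stationary. By (2.3) and continuity, for small $\epsilon_0$ we have $F(X_j)\le\Phi(z_1)<F(X_0)$ for all $j\ge1$. Theorem 5.1 therefore disproves the assertion.

The proof in [9] discards the term $\rho^k(X^{k+1}-X^k)$ in the limit, although $\rho^k$ may be unbounded. The experiments in [9] add a truncation to a prescribed or estimated rank, so Theorem 5.1 does not conflict with them.

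No other choice of the majorization parameter restores the assertion. The majorization condition (4.2) of [9], evaluated at $(-\epsilon_j,X_j)$, forces $h_j\operatorname{tr}W(z_j)\le1$. For runs with $\epsilon_j>0$, this is all that (2.3) and Lemma 3.2 require. By (2.4) and (3.1), a run starting within a small distance $\delta$ of $(0,Y)$, where $\operatorname{rank}Y<m$, has length $O(\delta^{1-p/2})$. If $Y$ violates (1.1) and $\delta$ is small enough, so does the limit.

### 5.2 Exact completion

A collapse is useful when the data are imposed as constraints, since a feasible matrix of the desired rank then solves the problem. Let $\mathcal C=\{X:\mathcal A(X)=b\}$, and let $\Pi$ be the orthogonal projector onto $\ker\mathcal A$. For $\epsilon_0>0$ and $X_0\in\mathcal C$, with $h_j$ as before, consider

$$\epsilon_{j+1}=\big(1-\gamma h_jg(z_j)\big)\epsilon_j,\qquad X_{j+1}=X_j-h_j\Pi\big(W(z_j)X_j\big).\tag{5.1}$$

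For $\kappa=0$ and $\gamma=1$, this is scheme (5.3) of [9]. We choose $\kappa$ as in Corollary 4.7.

**Theorem 5.2** *Let $X_R\in\mathcal C$ have rank $r<m$, and let $m-r-1<\kappa<m-r$. Assume that $\mathcal A$ is injective on the tangent space of $\mathcal R_r$ at $X_R$.*

(1) *Every run of (5.1) that starts close enough to $(0,X_R)$ converges to this point at a linear rate.*

(2) *If $X_R$ is the only matrix of rank at most $r$ in $\mathcal C$, then every run converges. Its limit is $(0,X_R)$ or a critical point of $H_m$ on $(0,\infty)\times\mathcal C$.*

**Proof.** (1) Here $d=m-r$. Use the coordinates of Section 4.1 at $X_R$, and put $D=X-X_R\in\ker\mathcal A$ and $\zeta=(\epsilon,D)$.

Both $P^TX_R$ and $X_RQ$ are $O(\|D\|_F)$. Writing $X_R=X_RX_R^\dagger X_R$, we obtain

$$P^TDQ=Z-P^TX_RQ=Z+O(\|D\|_F^2).\tag{5.2}$$

The injectivity assumption now gives $R_d(z)=|\xi|\ge\alpha|\zeta|$ for some $\alpha>0$ and all small $\zeta$. Since $\kappa>0$, we also have

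$$a\epsilon_j^{2-p}\le h_j\le C\epsilon_j^{2-p},\qquad|\nabla H_m(z_j)|\le C\epsilon_j^{p-1}.$$

Hence $|z_{j+1}-z_j|\le C_1\epsilon_j$ for a fixed constant $C_1$. With $\beta$ and $a_1$ from Lemma 2.2, put

$$C_2=C_1(1+a_1)/a_1,\qquad\beta'=\min\{\alpha\beta,\ 1/(2C_2)\}.$$

As long as $\epsilon_j\le\beta'|\zeta_j|$ and $\zeta_j$ is small, Lemma 2.2 makes $\epsilon_j$ grow by a factor of at least $1+a_1$. During this initial phase,

$$|\zeta_{j+1}|\le|\zeta_0|+C_2\epsilon_j\le|\zeta_0|+\tfrac12|\zeta_j|.$$

By induction, $|\zeta_{j+1}|\le2|\zeta_0|$. The phase is therefore finite, and the run enters the cone $\mathcal K=\{\epsilon\ge\beta'|\zeta|/2\}$ with $|\zeta|\le2|\zeta_0|$.

For small $\zeta\in\mathcal K$, we have $|\nabla H_d(\xi)|\le C|\zeta|^{p-1}$. By (4.1), (5.2), Lemma 2.1 and $hL_d(\xi)\le\frac12$,

$$\langle\nabla H_m(z),\zeta\rangle\ge pH_d(\xi)-C|\zeta|,$$

$$h|\nabla H_m(z)|^2\le2h|\nabla H_d(\xi)|^2+Ch\le pH_d(\xi)+C|\zeta|.$$

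Projection does not increase the norm, so the next iterate satisfies

$$|\zeta^+|^2\le|\zeta-h\nabla H_m(z)|^2\le|\zeta|^2-h\big(pH_d(\xi)-C|\zeta|\big).$$

Since $pH_d(\xi)\ge a_0\alpha^p|\zeta|^p$ and $h\ge a|\zeta|^{2-p}$, we obtain $|\zeta^+|\le\theta|\zeta|$ for a fixed $\theta<1$.

Finally, $\zeta^+\in\mathcal K$. Indeed, $\epsilon$ increases if $\epsilon\le\beta'|\zeta|$, and otherwise loses at most a factor of two. This proves (1).

(2) Lemma 2.1(2) gives $H_m(z_j)-H_m(z_{j+1})\ge|z_{j+1}-z_j|^2/(2h_j)$, so the run is bounded. If $\inf_jR_d(z_j)=0$, then $(0,X_R)$ is an accumulation point, and (1) applies. Otherwise, Lemma 2.2 keeps $\epsilon_j$ away from zero. Lemma 3.1 then applies to $H_m$ on $(0,\infty)\times\mathcal C$, with $e_j=|z_{j+1}-z_j|$. $\square$

## 6. Concluding Remarks

When the smoothing parameter is a variable, the normalization of the smoothing function decides which ranks a collapse can produce. The additive term fixes the lower end of the window (1.3), and the unit of $\epsilon$ fixes its width. A smaller $\gamma$ allows more singular values to vanish, but by Corollary 4.6 a nonzero collapsed limit is still almost never stationary. Under exact constraints, the same mechanism replaces rank truncation.

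Three points remain open. We have not treated positive integer $\kappa$, for which Lemma 2.2 fails. We have not decided whether an integer endpoint $k=\kappa+1/\gamma\ge2$ occurs on a set of positive measure. Finally, Theorem 5.2 does not exclude critical points with $\epsilon>0$, so it is not a global recovery theorem.

## Appendix A.

We prove Lemma 3.1. The values $f(x_j)$ eventually decrease to a limit $f^*$. Put $\Delta_j=f(x_j)-f^*$. If $\Delta_j=0$ for some large $j$, then $e_i=0$ for all $i\ge j$, and the conclusion holds.

Otherwise, recall the Łojasiewicz inequality: near any point $\bar x$, an analytic function satisfies $|\nabla f|\ge a|f-f(\bar x)|^\vartheta$ for some $\vartheta\in(0,1)$. Cover the compact set of accumulation points by finitely many such neighborhoods. For a common exponent $\vartheta$, this gives $e_j\ge a\Delta_j^\vartheta$ for large $j$. By concavity,

$$\Delta_j^{1-\vartheta}-\Delta_{j+1}^{1-\vartheta}\ge(1-\vartheta)\Delta_j^{-\vartheta}(\Delta_j-\Delta_{j+1})\ge ae_j.$$

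Hence $\sum_je_j<\infty$. The sequence has finite length, and $\nabla f(x_j)\to0$.

## Appendix B.

We prove Lemma 4.1. Write $\xi=R\omega$ and $\nu=R^{1-p}$. Call a quantity *regular* if it is given by an analytic function of the independent variables $(y,\omega,R,\nu)$ near $\{R=\nu=0\}$. By (4.1) and homogeneity,

$$h=\frac{R\nu}{c\,(L_k(\omega)+R\nu B_2)},\qquad h\nabla H_k(\xi)=\frac{R\,\nabla H_k(\omega)}{c\,(L_k(\omega)+R\nu B_2)}.$$

Thus $h$, $X$ and $hW(z)X$ are regular. So is

$$X^+=\Big(I+\frac h\tau\mathcal A^*\mathcal A\Big)^{-1}\Big(X-hW(z)X+\frac h\tau\mathcal A^*b\Big).$$

By (2.1) and (4.1),

$$X^+=\Psi\big(y,\ Z-hW(\xi)Z\big)-h\Big(B_1+\frac1\tau\nabla F_1(X^+)\Big),\qquad\epsilon^+=\epsilon-\gamma hg(\xi)\epsilon-\gamma h\epsilon B_2.$$

Apply $\Psi^{-1}$ to the first equation and use

$$\Psi^{-1}(X'+hD)=\Psi^{-1}(X')+h\int_0^1(\Psi^{-1})'(X'+thD)[D]\,dt.$$

It follows that $y^+-y$ and $\xi^+-(\xi-h\nabla H_k(\xi))$ are each $h$ times a regular quantity. Hence

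$$y^+=y+\nu E_1,\qquad\xi^+=R\big(\Gamma(\omega)+\nu E\big),$$

with $E_1$ and $E$ regular. Since $|\Gamma|\ge\frac12$, normalization gives

$$\omega^+=G(\omega)+\nu E_2,\qquad\eta^+=\eta\big(|\Gamma(\omega)|^{(1-p)/2}+\nu E_3\big),$$

with $E_2$ and $E_3$ regular. Finally, substitute $\nu=\eta^2$ and $R=|\eta|^{2/(1-p)}$. Both are $C^2$ functions of $\eta\in\mathbb R$, because $2/(1-p)>2$. This proves (4.2).
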